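\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}

\title[Toeplitz and Hankel matrices with growing dependence]{Toeplitz and Hankel matrices with a growing range of dependence: the $\sqrt n$ threshold and the limits beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the limiting spectral distributions (LSD) of $n\times n$ symmetric Toeplitz and Hankel matrices whose input, for each $n$, is a stationary $m_n$-dependent sequence with mean zero, variance one and uniformly integrable squares. For moving sums of fixed length, a theorem of Maurya says that the LSD is the i.i.d.\ limit, randomly rescaled according to the spectral density of the input. We show that this rule holds for all inputs of range $m_n$, with convergence in probability, if and only if $m_n=o(\sqrt n)$. If $m_n/\sqrt n\to\infty$, there are triplewise independent signs for which both LSDs are the point mass at zero. For $\sqrt n\ll m_n\ll n$ we determine all possible LSDs. They are the mixtures, with variance at most one, of limits of expected spectral distributions of sparse Toeplitz and Hankel matrices, and each is attained with bounded entries. All of them except the point mass at zero have unbounded support.
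\end{abstract}

\maketitle

\section{Introduction and main results}

For a real symmetric random matrix $A_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the \emph{empirical spectral distribution} (ESD) is the probability measure
\[
F_{A_n}=\frac1n\sum_{k=1}^n\delta_{\lambda_k}.
\]
If $F_{A_n}$ converges weakly, in probability, to a non-random law, we call that law the \emph{limiting spectral distribution} (LSD). We write $\E F_{A_n}$ for the expected ESD.

Bryc, Dembo and Jiang \cite{BDJ} established the LSDs of Toeplitz and Hankel matrices with i.i.d.\ entries, and Hammond and Miller \cite{HM} treated the Toeplitz case independently. For dependent entries, Bose, Hazra and Saha \cite{BHS} studied circulant type matrices built from linear processes. Maurya \cite{Mau} studied Toeplitz and Hankel matrices built from moving sums, and Adhikari, Bose and Maurya \cite{ABM} allowed correlated pairs of entries. For independent entries whose law changes with $n$, limits of the expected ESD were found by Banerjee and Bose \cite{BB} and by Bose, Saha and Sen \cite{BSS}. Biswas and Sen \cite{BS} obtained a random limit for heavy-tailed Toeplitz matrices.

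The entries in \cite{Mau} have a fixed range of dependence. We ask how large the range may be before the conclusions of that paper fail, and what replaces them afterwards. For a real sequence $y=(y_j)$ we use the following matrices.

\smallskip
\noindent\textbf{Toeplitz matrix:} $T_n(y)=n^{-1/2}\,(y_{|i-j|})_{0\le i,j<n}$.

\noindent\textbf{Hankel matrix:} $H_n(y)=n^{-1/2}\,(y_{i+j})_{0\le i,j<n}$.
\smallskip

\noindent The letter $A$ stands for either $T$ or $H$. We put $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $U$ is always uniform on $\mathbb R/\Z$.

\begin{result}\label{res:known}
(i) \textbf{(\cite{BDJ})} Let $(X_j)$ be i.i.d.\ with mean zero and variance one. Then $F_{A_n(X)}$ converges almost surely to a symmetric law $\Gamma_A$ with unbounded support, which does not depend on the law of $X_0$. Its $2p$-th moment $\gamma_A(p)$ satisfies $\gamma_A(1)=1$, $\gamma_T(2)=8/3$ and $\gamma_H(2)=2$.

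\noindent(ii) \textbf{(Theorems 2--4, \cite{Mau})} Fix $m$ and let $Y_j=\sum_{|r|\le m}X_{j+r}$. Then $F_{A_n(Y)}$ converges almost surely to a symmetric law with unbounded support and $2p$-th moment
\[
\gamma_A(p)\cdot\#\big\{d\in\{-m,\dots,m\}^{2p}:\ d_1+\dots+d_{2p}=0\big\}.
\]
\end{result}

The cardinality in (ii) equals $\E f(U)^p$, where $f(\theta)=|\sum_{|r|\le m}e(r\theta)|^2$ is the spectral density of $Y$. So the limit is the law of $\sqrt{f(U)}\,Z_A$, where $Z_A$ has law $\Gamma_A$ and is independent of $U$. We test this rule on the following class.

\begin{definition}
An array $(Y_{n,j})_{n\ge1,\,j\in\Z}$ of real random variables is \emph{admissible of range $m_n$} if each row is strictly stationary and $m_n$-dependent, with mean zero and variance one, and $\{Y_{n,0}^2\}_{n\ge1}$ is uniformly integrable. We write $T_n$ and $H_n$ for the matrices built from the $n$-th row, and
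\[
f_n(\theta)=\sum_k\E[Y_{n,0}Y_{n,k}]\,e(k\theta).
\]
\end{definition}

Our first theorem gives a range in which the rule remains valid.

\begin{theorem}\label{thm:univ}
Consider an admissible array of range $m_n$. Suppose either that $m_n=o(\sqrt n)$, or that $m_n=o(n)$ and any four entries of a row are independent. If $f_n(U)$ converges in distribution to $R^2$, then the LSD of $A_n$ is the law of $RZ_A$, with $R$ and $Z_A$ independent.
\end{theorem}

The next theorem shows that neither $o(\sqrt n)$ nor the number four can be improved. By a \emph{sign array} we mean an admissible array with values $\pm1$ in which any three entries of a row are independent. For such an array $f_n\equiv1$, so the rule predicts the LSD $\Gamma_A$.

\begin{theorem}\label{thm:signs}
{\rm(i)} For every $c>0$ there is a sign array of range $\lfloor c\sqrt n\rfloor$ such that, for $A=T$ and for $A=H$, no subsequence of $F_{A_n}$ converges in probability to $\Gamma_A$.

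\noindent{\rm(ii)} If $m_n/\sqrt n\to\infty$, there is a sign array of range $m_n$ for which $F_{T_n}$ and $F_{H_n}$ converge almost surely to $\delta_0$.
\end{theorem}

Hence the conclusion of Theorem \ref{thm:univ} holds for all admissible arrays of range $m_n$ if and only if $m_n=o(\sqrt n)$. Indeed, if $m_n\ge c\sqrt n$ along a subsequence, use the rows from (i) there and independent signs elsewhere.

To describe the limits beyond the threshold, let $\M$ be the space of finite measures on the compact interval $[0,\infty]$, with the weak topology. Let $|\rho|$ denote the total mass of $\rho\in\M$.

\begin{definition}\label{def:laws}
(i) For $\rho\in\M$, let $(X_{n,j})_{j\ge0}$ be i.i.d.\ symmetric variables such that
\[
n\,\E\big[X_{n,0}^2\,;\,|X_{n,0}|\in dx\big]\to\rho(dx)\quad\text{in }\M .
\]
We denote by $\LL_{T,\rho}$ and $\LL_{H,\rho}$ the limits of the \emph{expected} ESDs of the $n\times n$ matrices $(X_{n,|i-j|})$ and $(X_{n,i+j})$.

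\noindent(ii) A \emph{profile} is a probability measure $\Lambda$ on $\M$ with $\int|\rho|\,d\Lambda\le1$. We put $\LL_{A,\Lambda}=\int\LL_{A,\rho}\,\Lambda(d\rho)$.
\end{definition}

Section \ref{sec:LSD} shows that these laws are well defined and gives their moments. The mass of $\rho$ at $0$ comes from small entries, and $\LL_{A,\delta_0}=\Gamma_A$. The mass in $(0,\infty)$ comes from sparse entries of order one. The mass at $\infty$ has no effect on the limit. Our main theorem says that these mixtures are exactly the possible limits.

\begin{theorem}\label{thm:main}
{\rm(i)} Consider an admissible array of range $m_n=o(n)$. Every subsequence has a further subsequence along which $F_{T_n}\to\LL_{T,\Lambda}$ and $F_{H_n}\to\LL_{H,\Lambda}$ in probability, for one profile $\Lambda$.

\noindent{\rm(ii)} Let $m_n/\sqrt n\to\infty$ and let $\Lambda$ be any profile. There is an admissible array of range $m_n$ with $|Y_{n,j}|\le\sqrt2$ such that $F_{T_n}\to\LL_{T,\Lambda}$ and $F_{H_n}\to\LL_{H,\Lambda}$ almost surely. If $\Lambda$ is a point mass, the entries of each row can be taken pairwise independent.
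\end{theorem}

Result \ref{res:known}(ii) has two further features: the support is unbounded, and the same factor multiplies the Toeplitz and the Hankel moments. The last theorem shows how far each of them extends.

\begin{theorem}\label{thm:prop}
Let $\Lambda$ be a profile and let $\beta^{(A)}_{2p}\in[0,\infty]$ be the $2p$-th moment of $\LL_{A,\Lambda}$.

\noindent{\rm(i)} We have $\beta^{(A)}_{2p}\ge\gamma_A(p)\,(\beta^{(A)}_2)^p$ for all $p$. In particular, $\LL_{A,\Lambda}$ has unbounded support unless it is $\delta_0$.

\noindent{\rm(ii)} We have $\beta_4^{(T)}/\gamma_T(2)\ge\beta_4^{(H)}/\gamma_H(2)$. When both sides are finite, equality holds if and only if there is one $R$, independent of $Z_A$, such that $\LL_{A,\Lambda}$ is the law of $RZ_A$ for both $A=T$ and $A=H$.

\noindent{\rm(iii)} In contrast, for every $c>0$ there is an admissible array of range $\lfloor cn\rfloor$ for which all limit points of $\E F_{T_n}$ and $\E F_{H_n}$ have variance one and compact support.
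\end{theorem}

\begin{remark}
(i) All our examples are functions of a moving window of i.i.d.\ variables. They differ from the model of \cite{Mau} in that the window grows and the function is not a sum.

\noindent(ii) Limits as in Definition \ref{def:laws}(i), and partition formulas for their moments, appear in \cite{BB,BSS} under moment assumptions. In that model one must in general take expectations. For example, if $X_{n,j}$ is non-zero with probability $1/n$, the whole matrix vanishes with probability bounded away from zero. Theorem \ref{thm:main} makes these laws almost sure limits for bounded entries, and shows that their mixtures exhaust the possibilities when $m_n=o(n)$.

\noindent(iii) The scale $\sqrt n$ also occurs in the central limit theorem for bounded $m_n$-dependent arrays; see Berk \cite{Berk} and Janson \cite{J21}. There, weaker moment assumptions call for a smaller range. Here uniform integrability suffices, because the ESD averages over frequencies.
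\end{remark}

The threshold has a simple cause. A stretch of $m$ bounded entries can have a Fourier coefficient of order $m$. Once $m$ reaches $\sqrt n$, such a stretch acts, on a narrow band of frequencies, like a single large entry of a sparse matrix. To make this precise we truncate the Fourier transforms of independent blocks and then apply the moment method. We use the circulant embedding of Sen and Vir\'ag \cite{SV} and, as in \cite{BS}, approximate the accompanying projection by a band matrix in the Fourier basis.

Section \ref{sec:prelim} contains the tools and the reduction to independent blocks. In Section \ref{sec:LSD} we prove Theorem \ref{thm:main}(i) and Theorem \ref{thm:univ}. In Section \ref{sec:ex} we construct the arrays of Theorem \ref{thm:main}(ii) and Theorem \ref{thm:signs}. In Section \ref{sec:prop} we prove Theorem \ref{thm:prop} and give two consequences of the classification.

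\section{Preliminaries}\label{sec:prelim}

We often drop the index $n$. For laws with finite mean, let $W_1(\mu,\nu)$ be the supremum of $\int\varphi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\varphi$. This metric is complete. Weak convergence with bounded second moments implies convergence in $W_1$.

\begin{result}\label{res:W1} \textbf{(Lidskii's inequality; Chapter III, \cite{Bha})}
For real symmetric $n\times n$ matrices $M,M'$ we have $W_1(F_M,F_{M'})\le n^{-1}\|M-M'\|_1$, where $\|\cdot\|_1$ is the trace norm.
\end{result}

Each $y_j$ occurs at most $2n$ times in $A_n(y)$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:HS}
W_1\big(F_{A_n(y)},F_{A_n(y')}\big)^2\le\frac2n\sum_{0\le j<2n}(y_j-y_j')^2 .
\end{equation}

\begin{result}\label{res:Tal} \textbf{(Talagrand's inequality, in the form given in \cite{Mec})}
Let $S$ be a convex function of finitely many independent random vectors, each supported in a set of Euclidean diameter at most $d$. If $S$ is $\lambda$-Lipschitz for the Euclidean norm, then
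\[
\PP(|S-\operatorname{median}S|\ge t)\le4\exp\big(-t^2/(4d^2\lambda^2)\big).
\]
\end{result}

\begin{definition}\label{def:word}
Let $\ell=\ell_n=o(n)$ be positive integers and put $\Delta=\ell/n$.

\noindent(i) A \emph{word} is a centred, square integrable random vector $G=(G_0,\dots,G_{\ell-1})\in\mathbb R^\ell$, whose law may depend on $n$. We attach to it
\[
\xi(\theta)=\frac1{\sqrt n}\sum_{r<\ell}G_r\,e(r\theta),\qquad
\rho_{n,\theta}(dx)=\Delta^{-1}\E\big[|\xi(\theta)|^2\,;\,|\xi(\theta)|\in dx\big],
\]
and we write $\Lambda_n$ for the law of $\rho_{n,U}$. By Parseval's identity, $\int|\rho|\,d\Lambda_n=\ell^{-1}\E\|G\|^2$.

\noindent(ii) Take disjoint, non-random integer intervals $[t_b,t_b+\ell)\subset[0,2n)$, $1\le b\le B$, with $B\Delta\to2$. A \emph{packing} of $G$ is a sequence $y$ that carries independent copies of $G$ on these intervals and vanishes elsewhere.
\end{definition}

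Given an admissible array of range $m=o(n)$, choose $\ell=o(n)$ with $(m+1)/\ell\to0$. The \emph{standard word} of length $\ell$ is
\[
G=(Y_0,\dots,Y_{\ell-m-1},0,\dots,0).
\]
Let $t_b=(b-1)\ell$ and $B=\lfloor2n/\ell\rfloor$. Let $y$ agree with $Y$ on the intervals $[t_b,t_b+\ell-m)$ and vanish elsewhere. By stationarity and $m$-dependence, $y$ is a packing of $G$. It differs from $Y$ on a non-random set of $o(n)$ sites of $[0,2n)$. So \eqref{eq:HS} gives
\begin{equation}\label{eq:block}
\E\,W_1\big(F_{A_n},F_{A_n(y)}\big)\to0 .
\end{equation}

The following lemma reduces our problem to expected ESDs. The use of convex concentration for this purpose is due to Guionnet and Zeitouni \cite{GZ}.

\begin{lemma}\label{lem:conc}
Consider an admissible array of range $m=o(n)$, and suppose that $\E F_{A_n}\to\mu$ weakly along a subsequence. Then $F_{A_n}\to\mu$ in probability along it. The convergence is almost sure if the entries are uniformly bounded and $m=o(n/\log n)$.
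\end{lemma}

\begin{proof}
Fix $u\in\mathbb Q$ and put $S(y)=\int|x-u|\,F_{A_n(y)}(dx)=n^{-1}\|A_n(y)-uI\|_1$. This function is convex, and it is $\sqrt{2/n}$-Lipschitz by \eqref{eq:HS}. Since $\E F_{A_n}$ has second moment one, $\E S(Y)\to\int|x-u|\,\mu(dx)$.

Let $y$ be the packing above, and let $y^L$ be obtained by clipping its entries to $[-L,L]$. By \eqref{eq:HS} and \eqref{eq:block},
\[
\limsup_n\E|S(Y)-S(y^L)|\le2\sqrt{\tau(L)},\qquad \tau(L):=\sup_n\E\big[Y_{n,0}^2;|Y_{n,0}|>L\big],
\]
and $\tau(L)\to0$ as $L\to\infty$. Result \ref{res:Tal} gives
\begin{equation}\label{eq:conc}
\PP\big(|S(y^L)-\operatorname{median}S(y^L)|\ge t\big)\le4\exp\big(-t^2n/(32L^2\ell)\big).
\end{equation}
Hence $\E|S(Y)-\E S(Y)|\to0$.

If the entries are bounded by $L$ and $m=o(n/\log n)$, take $\ell=o(n/\log n)$. Then $S(Y)-S(y^L)\to0$ surely, and \eqref{eq:conc} is summable in $n$. So $S(Y)-\E S(Y)\to0$ almost surely.

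Finally, convergence of the convex functions $u\mapsto\int|x-u|\,F_{A_n}(dx)$ on $\mathbb Q$ implies convergence of their derivatives wherever the limit is differentiable. This is weak convergence of $F_{A_n}$. For convergence in probability, apply this along almost surely convergent subsequences.
\end{proof}

Next we describe the circulant embedding. Let $N=4n$, and regard $(y_0,\dots,y_{2n-1},0,\dots,0)$ as a function on $\Z/N\Z$. Let $C=n^{-1/2}(y_{i-j})_{i,j\in\Z/N\Z}$. Let $P$ be the projection on the coordinates $0,\dots,n-1$, and let $J$ be the permutation matrix of $j\mapsto-j$. On the range of $P$,
\begin{equation}\label{eq:embed}
T_n(y)=P(C+C^*)P-n^{-1/2}y_0P,\qquad H_n(y)=PCJP .
\end{equation}
Every real circulant satisfies $JCJ=C^*$, so $CJ$ is symmetric. The vectors $\psi_\theta=(e(-j\theta))_j$, for $\theta\in\Theta=N^{-1}\Z/\Z$, form an orthogonal basis, and
\[
C\psi_\theta=a(\theta)\psi_\theta,\qquad a(\theta)=n^{-1/2}\sum_{0\le j<2n}y_j\,e(j\theta),\qquad J\psi_\theta=\psi_{-\theta}.
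\]

\section{LSDs of $T_n$ and $H_n$}\label{sec:LSD}

We first introduce the weights that appear in the moments.

\begin{definition}\label{def:weights}
Let $\pi$ be a partition of $[h]=\{1,\dots,h\}$, and let $\pi(i)$ be the block containing $i$. For $\epsilon\in\{\pm1\}^h$, we call $\pi$ \emph{$\epsilon$-balanced} if $\sum_{i\in V}\epsilon_i=0$ for every block $V$. For $z=(z_0,(z_V)_{V\in\pi})$ put
\[
v_s=z_0+\sum_{i\le s}\epsilon_i\,z_{\pi(i)},\qquad s\in[h].
\]
(i) The weight $w_T(\pi)$ is the sum, over all $\epsilon$ for which $\pi$ is $\epsilon$-balanced, of the volume of
\[
\{z\in[0,1]\times[0,2]^\pi:\ v_s\in[0,1]\text{ for all }s\}.
\]
(ii) Take $\epsilon_i=(-1)^i$. If $\pi$ is not $\epsilon$-balanced, then $w_H(\pi)=0$. Otherwise $w_H(\pi)$ is the volume of
\[
\{z\in[0,1]\times[0,2]^\pi:\ (-1)^sv_s\in[0,1]\text{ for all }s\}.
\]
\end{definition}

All weights vanish when $h$ is odd. The next theorem is the main step. Its proof applies equally along subsequences.

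\begin{theorem}\label{thm:core}
The laws $\LL_{A,\rho}$ are well defined and symmetric, depend measurably on $\rho$, and do not depend on $\rho(\{\infty\})$. Let $y$ be a packing of a word $G$ with $c:=\limsup_n\ell^{-1}\E\|G\|^2<\infty$. If $\Lambda_n$ converges weakly to a probability measure $\Lambda$ on $\M$, then
\[
\E F_{A_n(y)}\to\int\LL_{A,\rho}\,\Lambda(d\rho)\quad\text{in }W_1 .
\]
\end{theorem}

\begin{proof}
We have $a(\theta)=\sum_be(t_b\theta)\xi_b(\theta)$, where the $\xi_b$ are independent copies of $\xi$, and $B\Delta\le2$. Put $\|X\|_*=(\Delta^{-1}\E|X|^2)^{1/2}$ and $\sigma(\theta)=\|\xi(\theta)\|_*=|\rho_{n,\theta}|^{1/2}$.

\smallskip
\noindent\emph{Step 1: truncation.} Fix $K\ge1$. Let $\phi(z)=z\min(1,K/|z|)$, which is $1$-Lipschitz on $\mathbb C$, and let $\omega(\rho)=\min(1,K^2/|\rho|)$. Define
\[
\zeta_b(\theta)=\omega(\rho_{n,\theta})\,\phi(\xi_b(\theta)),\qquad
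a_K(\theta)=\sum_be(t_b\theta)\big(\zeta_b(\theta)-\E\zeta_b(\theta)\big).
\]
Let $C_K$ be the circulant with eigenvalues $a_K(\theta)$. It is real, because $a_K(-\theta)=\overline{a_K(\theta)}$. Put $T_n^K=P(C_K+C_K^*)P$ and $H_n^K=PC_KJP$, regarded as $n\times n$ matrices.

The difference $a-a_K$ is the sum of the centred, independent variables $e(t_b\theta)[\xi_b-\zeta_b-\E(\xi_b-\zeta_b)]$. If $\sigma(\theta)\le K$, then $|\xi_b-\zeta_b|\le|\xi_b|^2/K$. If $\sigma(\theta)>K$, then $|\xi_b-\zeta_b|\le|\xi_b|$ gives $\E|a-a_K|^2\le2\sigma^2$. In both cases
\[
\E|a(\theta)-a_K(\theta)|\le4\sigma(\theta)^2/K .
\]
The average of $\sigma^2$ over $\Theta$ is $\ell^{-1}\E\|G\|^2$. Also $\|C-C_K\|_1=\sum_\Theta|a-a_K|$ and $n^{-1/2}\E|y_0|=O(\sqrt\Delta)$. So \eqref{eq:embed} and Result \ref{res:W1} give
\begin{equation}\label{eq:trunc}
\limsup_nW_1\big(\E F_{A_n(y)},\E F_{A_n^K}\big)\le32c/K .
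\end{equation}

\smallskip
\noindent\emph{Step 2: estimates for one word.} Write $\zeta$ for a copy of $\zeta_b$. We have $|\zeta|\le K$ and $\|\zeta\|_*\le\omega\sigma\le K$. Since $\E\xi=0$, we also have $|\E\zeta|\le\omega\sigma^2\Delta/K\le K\Delta$. Thus every mixed moment of order $q\ge1$ of values of $\zeta$ and $\bar\zeta$ is at most $K^q\Delta$ in modulus. Consequently each joint cumulant equals the corresponding mixed moment up to $O(\Delta^2)$, uniformly in the frequencies.

As a function of $\sigma$, the factor $\omega$ has derivative at most $2/\sigma$ in modulus. So $\sigma\le\sigma'$ implies $\sigma|\omega-\omega'|\le2(\sigma'-\sigma)$. The identity $\zeta-\zeta'=\omega'(\phi(\xi)-\phi(\xi'))+(\omega-\omega')\phi(\xi)$, where primes denote values at $\theta'$, then yields
\[
\|\zeta(\theta)-\zeta(\theta')\|_*\le3\|\xi(\theta)-\xi(\theta')\|_* .
\]
For a fixed integer $u$ and $\theta\in[0,1)$, put $\theta_u=(\lfloor N\theta\rfloor-u)/N\in\Theta$. Then $|\theta_u-\theta|\le\eta:=(|u|+1)/N$. By the Cauchy--Schwarz inequality and Parseval's identity,
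\begin{equation}\label{eq:smooth}
\int_0^1\|\zeta(\theta_u)-\zeta(\theta)\|_*^2\,d\theta\le18\eta^2\int_0^1\Big\|\frac{d\xi}{d\theta}\Big\|_*^2d\theta=O(\eta^2\ell^2)\to0 .
\end{equation}
Finally, for $q\ge2$ we have $\Delta^{-1}\E|\zeta(\theta)|^q=\kappa^K_q(\rho_{n,\theta})$, where
\[
\kappa_q^K(\rho)=\omega(\rho)^q\int\frac{\min(x,K)^q}{x^2}\,\rho(dx)\le K^q .
\]
The integrand is extended continuously to $0$ and $\infty$, so $\kappa_q^K$ is continuous on $\M$.

\smallskip
\noindent\emph{Step 3: cumulants of $a_K$.} For a number or a matrix $X$, write $X^{[1]}=X$ and $X^{[-1]}=X^*$. Fix $\epsilon\in\{\pm1\}^h$ and integers $u_1,\dots,u_h$. The variables $a_K(\theta_{u_s})^{[\epsilon_s]}$ are centred. For $V\subset[h]$ with $q=|V|\ge2$, the joint cumulant of those with $s\in V$ is, by independence and Step 2,
\begin{equation}\label{eq:cum}
\Big[\Delta\sum_be\Big(t_b\sum_{s\in V}\epsilon_s\theta_{u_s}\Big)\Big]\cdot
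\Big[\Delta^{-1}\E\prod_{s\in V}\zeta(\theta_{u_s})^{[\epsilon_s]}+O(\Delta)\Big].
\end{equation}
Both brackets are bounded uniformly in $n$ and in the frequencies. In particular,
\begin{equation}\label{eq:bdd}
\sup_{n,\theta}\E|a_K(\theta)|^{2h}<\infty\quad\text{for every }h.
\end{equation}

Let $d=\sum_{s\in V}\epsilon_s$. If $d\ne0$, the mean square over $\theta$ of the first bracket is at most
\[
\Delta^2\,\#\{(b,b'):\ d\,t_b\equiv d\,t_{b'}\bmod N\}\le\Delta^2B|d|\to0 .
\]
If $d=0$, the first bracket does not depend on $\theta$. The intervals of the packing cover all but $o(n)$ sites of $[0,2n)$, so this bracket converges to $\int_0^2e(-\frac z4\sum_{s\in V}\epsilon_su_s)\,dz$. In this case, replacing one factor at a time shows that the second bracket differs from $\kappa_q^K(\rho_{n,\theta})$ by at most
\[
K^{q-1}\sum_{s\in V}\|\zeta(\theta_{u_s})-\zeta(\theta)\|_*+O(\Delta).
\]
This tends to zero in $L^1(d\theta)$ by \eqref{eq:smooth}.

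Put $\bar\kappa_\pi=\int\prod_{V\in\pi}\kappa^K_{|V|}\,d\Lambda$. The moment--cumulant formula and the convergence $\Lambda_n\to\Lambda$ now give
\begin{equation}\label{eq:local}
\frac1N\sum_{\theta\in\Theta}\E\prod_{s=1}^ha_K\Big(\theta-\frac{u_s}N\Big)^{[\epsilon_s]}
\to\sum_{\pi\ \epsilon\text{-balanced}}\bar\kappa_\pi\prod_{V\in\pi}\int_0^2e\Big(-\frac z4\sum_{s\in V}\epsilon_su_s\Big)dz .
\end{equation}

\smallskip
\noindent\emph{Step 4: traces.} For $4$-periodic functions $g_1,\dots,g_h$, put $Q_s=\operatorname{diag}(g_s(j/n))_{j\in\Z/N\Z}$ and
\[
M=Q_hC_K^{[\epsilon_h]}\cdots Q_1C_K^{[\epsilon_1]}.
\]
We claim that, if the $g_s$ are trigonometric polynomials or periodic indicators of intervals,
\begin{equation}\label{eq:trace}
\frac1n\E\Tr M\to\sum_{\pi\ \epsilon\text{-balanced}}\bar\kappa_\pi\int_{[0,4]\times[0,2]^\pi}\prod_{s=1}^hg_s(v_s)\,dz,
\qquad\frac1n\E\Tr(MJ)\to0 .
\end{equation}

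First let $g_s(x)=e(k_sx/4)$ with $k_s\in\Z$, so that $Q_s\psi_\theta=\psi_{\theta-k_s/N}$. Put $u_s=k_1+\dots+k_{s-1}$ and $k=k_1+\dots+k_h$. Then
\[
M\psi_\theta=\prod_{s}a_K(\theta-u_s/N)^{[\epsilon_s]}\;\psi_{\theta-k/N}.
\]
If $k\ne0$, both sides of the first assertion vanish for large $n$. If $k=0$, then $\sum_sk_sv_s=-\sum_s\epsilon_su_sz_{\pi(s)}$, and the first assertion is \eqref{eq:local} multiplied by $N/n=4$. Only the solutions of $2\theta=-k/N$ in $\Theta$ contribute to $\Tr(MJ)$. There are at most two, so the second assertion follows from \eqref{eq:bdd}. By linearity, \eqref{eq:trace} holds for trigonometric polynomials.

Now approximate each indicator in $L^2[0,4]$ by its Fej\'er means, which take values in $[0,1]$. By H\"older's inequality for traces, replacing one factor $Q$ by $Q'$ changes $N^{-1}\E\Tr M$ and $N^{-1}\E\Tr(MJ)$ by at most
\[
\big(N^{-1}\Tr(Q-Q')^2\big)^{1/2}\big(N^{-1}\E\Tr(C_KC_K^*)^h\big)^{1/2}.
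\]
The second factor is bounded by \eqref{eq:bdd}, and the first tends to $\frac12\|g-g'\|_{L^2[0,4]}$. The integrals in \eqref{eq:trace} also change by $O(\|g-g'\|_{L^2[0,4]})$, as one sees by integrating over $z_0$ first. This proves the claim.

Let $\chi$ be the indicator of $[0,1)+4\Z$. For $\Tr(T_n^K)^h$, take $g_s=\chi$ and sum over $\epsilon$. For $\Tr(H_n^K)^h$, use $(PC_KJ)^2=PC_K(JPJ)C_K^*$. For even $h$ this gives $\Tr M$ with $\epsilon_s=(-1)^s$ and $g_s(x)=\chi((-1)^sx)$. For odd $h$ it gives a trace of the form $\Tr(MJ)$. In the resulting integrals $v_h=z_0$, which forces $z_0\in[0,1]$. A step of length less than $2$ cannot reach another period of the next window, so the integrals are the volumes of Definition \ref{def:weights}. Therefore
\begin{equation}\label{eq:momK}
\frac1n\E\Tr(A_n^K)^h\to\sum_\pi w_A(\pi)\int\prod_{V\in\pi}\kappa^K_{|V|}(\rho)\,\Lambda(d\rho).
\end{equation}

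\smallskip
\noindent\emph{Step 5: removal of the truncation.} The right side of \eqref{eq:momK} is at most $(4Kh)^h$, so Carleman's condition holds. Hence $\E F_{A_n^K}$ converges in $W_1$ to the unique law $\LL^K_{A,\Lambda}$ with these moments, and this law is symmetric. By \eqref{eq:trunc}, the laws $\LL^K_{A,\Lambda}$ are Cauchy in $W_1$ as $K\to\infty$. Their limit $\LL^\infty_{A,\Lambda}$ depends only on $A$ and $\Lambda$, and
\[
\E F_{A_n(y)}\to\LL^\infty_{A,\Lambda},\qquad W_1(\LL^K_{A,\Lambda},\LL^\infty_{A,\Lambda})\le32c/K .
\]

Variables $X_{n,j}$ as in Definition \ref{def:laws} exist for every $\rho$. Indeed, let $\rho_n$ be the image of $\rho$ under clipping to $[n^{-1/4},n]$. For large $n$, give $|X_{n,0}|$ the law $n^{-1}x^{-2}\rho_n(dx)$, completed by an atom at $0$.

For any choice of such variables, apply what we have proved with $\ell=1$, $G_0=\sqrt nX_{n,0}$ and $\Lambda=\delta_\rho$. It shows that $\LL_{A,\rho}$ is well defined and lies within $32|\rho|/K$ of $\LL^K_{A,\rho}:=\LL^K_{A,\delta_\rho}$. The latter law is continuous in $\rho$, because its moments are. It does not involve $\rho(\{\infty\})$ once $K^2\ge|\rho|$. Finally, \eqref{eq:momK} gives $\LL^K_{A,\Lambda}=\int\LL^K_{A,\rho}\,\Lambda(d\rho)$. Since $\int|\rho|\,d\Lambda\le c$, we may let $K\to\infty$ in this identity.
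\end{proof}

For $q\ge2$ put $\kappa_q(\rho)=\int_{[0,\infty)}x^{q-2}\rho(dx)$, so that $\kappa_2(\rho)=\rho([0,\infty))$. The next lemma gives the moments, including the infinite ones.

\begin{lemma}\label{lem:mom}
With the convention $0\cdot\infty=0$, the $2p$-th moment of $\LL_{A,\Lambda}$ is
\[
\beta^{(A)}_{2p}=\sum_\pi w_A(\pi)\int\prod_{V\in\pi}\kappa_{|V|}(\rho)\,\Lambda(d\rho),
\]
where $\pi$ runs over the partitions of $[2p]$ into blocks of even size.
\end{lemma}

\begin{proof}
It suffices to treat a single $\rho$. For $K^2>|\rho|$, the numbers $\kappa_q^K(\rho)$ increase to $\kappa_q(\rho)$. So the $2p$-th moment of $\LL^K_{A,\rho}$ increases to the stated value, and Fatou's lemma gives one inequality.

For the other, use the model with $\ell=1$ and $K^2>|\rho|$. For large $n$, the truncation simply multiplies $X_{n,j}$ by $c_j=\min(1,K/|X_{n,j}|)$. Let $\varphi$ be convex and Lipschitz, and condition on all $|X_{n,j}|$. The conditional expectation of $\Tr\varphi(A_n^K)$, as a function of $(c_j)$, is convex and is even in each coordinate. So it does not decrease when every $c_j$ is replaced by $1$. Letting $n\to\infty$ gives $\int\varphi\,d\LL^K_{A,\rho}\le\int\varphi\,d\LL_{A,\rho}$. Now let $\varphi$ increase to $x^{2p}$, and then let $K\to\infty$.
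\end{proof}

Taking $X_{n,j}=\pm s/\sqrt n$ in Definition \ref{def:laws} shows that $\LL_{A,s^2\delta_0}$ is the law of $sZ_A$. In particular, $\gamma_A(p)$ is the sum of $w_A(\pi)$ over the pair partitions of $[2p]$.

For the partition of $[4]$ with one block, $w_H=1$. In the Toeplitz weight, a sign vector whose partial sums span a range of length $k$ contributes $\int_0^2(1-kz)_+\,dz=1/(2k)$. Two balanced sign vectors have $k=1$ and four have $k=2$, so $w_T=2$. Hence
\begin{equation}\label{eq:four}
\beta_2^{(A)}=\int\kappa_2\,d\Lambda,\qquad
\beta_4^{(T)}=\int\Big(\frac83\kappa_2^2+2\kappa_4\Big)d\Lambda,\qquad
\beta_4^{(H)}=\int\big(2\kappa_2^2+\kappa_4\big)\,d\Lambda .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(i)}]
For the standard word, $\int|\rho|\,d\Lambda_n\le1$. The sets $\{|\rho|\le L\}$ are compact in $\M$, so $(\Lambda_n)$ is tight, and each of its limit points is a profile. Along a convergent subsequence, apply Theorem \ref{thm:core}, \eqref{eq:block} and Lemma \ref{lem:conc}.
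\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Use the standard word, choosing $\ell=o(\sqrt n)$ under the first hypothesis. By Theorem \ref{thm:core}, \eqref{eq:block} and Lemma \ref{lem:conc}, it suffices to show that $\Lambda_n$ converges to the law of $R^2\delta_0$.

We first consider the total mass. Let $\tilde f_n$ be the Fej\'er mean of $f_n$ with multipliers $1-|k|/(m+1)$. For $\ell>2m$,
\[
|\rho_{n,\theta}|=\sum_{|k|\le m}\frac{\ell-m-|k|}\ell\,\E[Y_0Y_k]\,e(k\theta)
=\Big(1-\frac{2m+1}\ell\Big)f_n(\theta)+\frac{m+1}\ell\tilde f_n(\theta).
\]
Both $f_n$ and $\tilde f_n$ are non-negative with integral one. So $|\rho_{n,U}|-f_n(U)\to0$ in $L^1$.

It remains to prove that $\int\rho_{n,\theta}((\eta,\infty])\,d\theta\to0$ for each $\eta>0$. Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ is built from the centred versions of $Y_j\mathbf 1(|Y_j|\le L)$. Then
\[
|\xi|^2\mathbf 1(|\xi|>\eta)\le4|\xi^{(2)}|^2+4|\xi^{(1)}|^2\mathbf 1(|\xi^{(1)}|>\eta/2).
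\]
Parseval's identity gives $\Delta^{-1}\int\E|\xi^{(2)}|^2d\theta\le\tau(L)$. Under the first hypothesis $|\xi^{(1)}|\le2L\ell/\sqrt n\to0$, so the last term vanishes for large $n$. Under the second, $\E|\xi^{(1)}|^4\le3(2L)^4\Delta^2$, so the last term has expectation $O(\Delta^2)$. In both cases the upper limit of the integral is at most $4\tau(L)$. Let $L\to\infty$.
\end{proof}

\section{Arrays with prescribed LSDs}\label{sec:ex}

A packing is not stationary, so we first turn a word into a stationary sequence. Let $G$ be a word such that $G$ and $-G$ have the same law. Assume that its coordinates all have one fixed law, which is bounded and has variance one. Let $m\ge\ell$ and $D>1$.

Mark each site of $\Z$ independently with probability $1/D$. Attach to each site $i$ independent copies $G^{i,0},G^{i,1},\dots$ of $G$. If $[j-m,j]$ contains a mark, let $i$ be the last one, write $j-i=k\ell+r$ with $0\le r<\ell$, and put $Y_j=G^{i,k}_r$. Otherwise put $Y_j=G^{j,0}_0$. We call this the \emph{array generated by $(G,m,D)$}.

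Each $Y_j$ is the same function of the i.i.d.\ data attached to the sites $j-m,\dots,j$. So the array is admissible of range $m$. Given the marks, $\Z$ splits into intervals, which we call \emph{pieces}, carrying initial segments of independent copies of $G$. Hence $Y$ inherits pairwise or triplewise independence from $G$. A piece is \emph{full} if it has length $\ell$.

\begin{lemma}\label{lem:stat}
Let $\ell=o(m)$, $m\le n^{2/3}$ and $D=\sqrt{\ell m}$. If the laws $\Lambda_n$ attached to $G$ converge to a profile $\Lambda$, then the generated array satisfies $F_{A_n}\to\LL_{A,\Lambda}$ almost surely.
\end{lemma}

\begin{proof}
A site $j$ lies in a full piece whenever $[j-m+\ell,j]$ contains a mark and $(j,j+\ell]$ contains none. This fails with probability at most $\exp(-(m-\ell)/D)+\ell/D\to0$. So there are $\eta_n\to0$ such that, with probability at least $1-\eta_n$, the full pieces inside $[0,2n)$ cover all but $\eta_nn$ of its sites.

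Choose any such configuration of marks for each $n$, and condition on it. The full pieces then form a packing of $G$, and the remaining entries are negligible by \eqref{eq:HS}. By Theorem \ref{thm:core}, the conditional expected ESD converges to $\LL_{A,\Lambda}$. Since the choice was arbitrary, this convergence is uniform over such configurations. Hence $\E F_{A_n}\to\LL_{A,\Lambda}$, and Lemma \ref{lem:conc} applies.
\end{proof}

To obtain a given profile, we need words whose Fourier transform has a prescribed height on a short band and is negligible elsewhere. Quadratic phases have this property. Their flatness is classical (see Littlewood \cite{Lit}), and we prove the version that we need.

\begin{lemma}\label{lem:chirp}
Let $S_\alpha(\theta)=\sum_{r<\ell}e(\alpha r^2/2-r\theta)$, with $\alpha>0$. If $\alpha\ell\to0$ and $\alpha\ell^2\to\infty$, then
\[
\int_0^1\big(|S_\alpha|-\alpha^{-1/2}\mathbf 1_{[0,\alpha\ell]}\big)^2d\theta=o(\ell).
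\]
\end{lemma}

\begin{proof}
For $k\ge0$, the coefficients of $e(-k\theta)$ in $|S_\alpha|^2$ and in $\alpha^{-1}\mathbf 1_{[0,\alpha\ell]}$ are
\[
\sum_{0\le r<\ell-k}e(\alpha kr+\alpha k^2/2)\qquad\text{and}\qquad\int_0^\ell e(\alpha kx)\,dx .
\]
Once $\alpha\ell\le1/2$, both are at most $1/(2\alpha k)$ in modulus for $k\ge1$. Fix $L\ge1$. For $k\le L/(\alpha\ell)$, the quantities $k/\ell$, $\alpha k$ and $\alpha k^2$ tend to zero uniformly, so the two coefficients differ by $o(\ell)$.

Put $u=|S_\alpha|^2-\alpha^{-1}\mathbf 1_{[0,\alpha\ell]}$. Parseval's identity gives $\int u^2=o(\ell/\alpha)+O(\ell/(L\alpha))$, with an absolute constant in the last term. Hence $\int u^2=o(\ell/\alpha)$, and $\int_0^{\alpha\ell}|u|=o(\ell)$ by the Cauchy--Schwarz inequality. Since $\int u=0$ and $u\ge0$ outside $[0,\alpha\ell]$, we get $\int|u|=o(\ell)$. Now use $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$.
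\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(ii)}]
An array of smaller range is also of range $m_n$, so we may assume $m\le n^{2/3}$. Choose $\ell$ with $\ell/\sqrt n\to\infty$ and $\ell=o(m)$. Adding a fixed multiple of $\delta_\infty$ to $\rho$ does not change $\LL_{A,\Lambda}$, so we may also assume $\int|\rho|\,d\Lambda=1$. By Lemma \ref{lem:stat}, it suffices to find suitable words with $\Lambda_n\to\Lambda$.

First suppose that $\Lambda$ is \emph{simple}. By this we mean that it has mean mass one and is carried by finitely many measures, each with finite support in $(0,\infty)$. Then $\Lambda$ is the law of $\rho_U$, where
\[
\rho_\theta=\sum_{i=1}^kh_i(\theta)\,\delta_{s_i},\qquad0<s_i<\infty,
\]
and the $h_i$ are non-negative even step functions on $\mathbb R/\Z$ with $\sum_i\int h_i=1$. Choose a random pair $(\iota,\Omega)$ with $\PP(\iota=i,\,\Omega\in d\theta)=h_i(\theta)\,d\theta$, and an independent uniform phase $\Phi$. Put
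\[
G_r=\sqrt2\,\cos2\pi\Big(\Phi+\Omega r+\frac{\alpha_\iota r^2}2\Big),\qquad\alpha_i=\frac1{2ns_i^2}.
\]
Each $G_r$ has the law of $\sqrt2\cos2\pi U$, and replacing $\Phi$ by $\Phi+\frac12$ changes $G$ to $-G$. We have
\[
\xi(\theta)=(2n)^{-1/2}\Big[e(\Phi)\,S_{\alpha_\iota}(-\theta-\Omega)+e(-\Phi)\,\overline{S_{\alpha_\iota}(\theta-\Omega)}\Big].
\]
Lemma \ref{lem:chirp} applies because $\sqrt n\ll\ell\ll n$. Let $I=[\Omega,\Omega+\alpha_\iota\ell]$. Outside an event of probability $o(1)$, the arcs $I$ and $-I$ are disjoint, and then, uniformly,
\begin{equation}\label{eq:flat}
\int\big(|\xi(\theta)|-s_\iota\mathbf 1_{I\cup-I}(\theta)\big)^2d\theta=o(\Delta).
\end{equation}
In all cases $\int|\xi|^2\le2\Delta$ and $s_\iota^2|I|=\Delta/2$.

Let $g\in C[0,\infty]$ be Lipschitz and constant near $\infty$. Such functions are dense. The function $\Psi(x)=x^2g(x)$ satisfies $|\Psi(x)-\Psi(x')|\le C_g(x+x')|x-x'|$. By \eqref{eq:flat} and the Cauchy--Schwarz inequality, $\int g\,d\rho_{n,\theta}=\Delta^{-1}\E\Psi(|\xi(\theta)|)$ differs by $o(1)$ in $L^1(d\theta)$ from
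\[
\Delta^{-1}\E\big[\Psi(s_\iota)(\mathbf 1_I(\theta)+\mathbf 1_I(-\theta))\big]
=\sum_i\frac{g(s_i)}{2\alpha_i\ell}\int_0^{\alpha_i\ell}\big[h_i(\theta-x)+h_i(-\theta-x)\big]dx .
\]
The right side converges in $L^1(d\theta)$ to $\int g\,d\rho_\theta$. So $\rho_{n,U}\to\rho_U$ in probability, and $\Lambda_n\to\Lambda$.

A general $\Lambda$ of mean mass one is a weak limit of simple profiles. To see this, move the mass of $\rho$ to finer and finer finite grids in $(0,\infty)$, and round the weights down to finite sets of values. This can be done so that the resulting measures converge to $\rho$ for every $\rho$. Their mean mass tends to one by dominated convergence, and we divide by it. A diagonal choice of the corresponding words gives $\Lambda_n\to\Lambda$.

If $\Lambda$ is a point mass, so are its approximants, and the $h_i$ are constant. Then $\Omega$ is uniform and independent of $\iota$. For $r\ne r'$ the pair $(\Phi+r\Omega,\Phi+r'\Omega)$ is uniform on $(\mathbb R/\Z)^2$, so $G_r$ and $G_{r'}$ are independent.
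\end{proof}

For signs we use a square wave with random frequency. Linear phases were used by Janson \cite{J88} to construct pairwise independent counterexamples to the central limit theorem.

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Let $\Phi$ and $\Omega$ be independent and uniform, and put
\[
G_r=\operatorname{sgn}\cos2\pi(\Phi+r\Omega).
\]
These are pairwise independent uniform signs. Since $G$ and $-G$ have the same law, products of three coordinates have mean zero. So any three coordinates are independent, and $G$ generates sign arrays.

\smallskip
\noindent(i) For large $n$, use the array generated with $\ell=m=D=\lfloor c\sqrt n\rfloor$. We first show that, for every $\theta$,
\begin{equation}\label{eq:spike}
\PP\Big(\Big|\sum_{r<\ell}G_r\,e(r\theta)\Big|\ge\frac\ell3\Big)\ge p_0:=\frac1{200\ell}.
\end{equation}
With probability $1/(50\ell)$, the frequency $\Omega$ lies within $1/(100\ell)$ of $\theta$. On this event,
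\[
\operatorname{Re}\Big[e(\Phi)\sum_{r<\ell}G_r\,e(r\theta)\Big]\ge\sum_{r<\ell}|\cos2\pi(\Phi+r\Omega)|-\frac{2\pi\ell}{100}.
\]
Given $\Omega$, the last sum has mean $2\ell/\pi$ and is at most $\ell$. So it is at least $\ell/2$ with probability at least $1/4$. This proves \eqref{eq:spike}.

Now consider the standard word of the array, of length $L=\lfloor n^{3/4}\rfloor$. Let $\tilde\xi$ and $\tilde\rho_{n,\theta}$ be attached to it as in Definition \ref{def:word}. Let $\nu$ be the number of full pieces in $[0,L-\ell)$. Every mark followed by $\ell-1$ unmarked sites starts a full piece. So, for large $n$,
\[
\E\nu\ge\frac{L-2\ell}\ell\Big(1-\frac1\ell\Big)^{\ell-1}\ge\frac L{3\ell},\qquad p_0\nu\le1 .
\]

Given the marks, $\tilde\xi(\theta)$ is a sum of independent symmetric variables, one for each piece. By \eqref{eq:spike}, each full piece contributes a term of modulus greater than $c/4$ with probability at least $p_0$. L\'evy's inequality \cite[Proposition 2.3]{LT} states that $\PP(\max_i|X_i|>x)\le2\PP(|\sum_iX_i|>x)$ for independent symmetric vectors. Hence
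\[
\PP\big(|\tilde\xi(\theta)|>c/4\big)\ge\tfrac12\,\E\big[1-(1-p_0)^\nu\big]\ge\tfrac14\,p_0\,\E\nu\ge\frac{L}{2400\,c^2n}.
\]
Thus $\tilde\rho_{n,\theta}([c/4,\infty])\ge1/38400$ for every $\theta$. Also $|\tilde\rho_{n,\theta}|\le1$, because the entries are uncorrelated. These two conditions define a closed subset of $\M$, which therefore carries every limiting profile $\Lambda$.

Suppose that a subsequence of $F_{A_n}$ converges to $\Gamma_A$. By the proof of Theorem \ref{thm:main}(i), $\LL_{A,\Lambda}=\Gamma_A$ for such a profile. The second moment in \eqref{eq:four} forces $\kappa_2(\rho)=1$ for $\Lambda$-almost every $\rho$, so there is no mass at $\infty$. The fourth moment then forces $\kappa_4(\rho)=0$. This contradicts $\rho([c/4,\infty])>0$.

\smallskip
\noindent(ii) As before, assume $m\le n^{2/3}$ and take $\sqrt n\ll\ell\ll m$. The coordinates of $G$ are uncorrelated, so $|\rho_{n,\theta}|=1$. Fix $K,\eta>0$, and write $\operatorname{sgn}\cos2\pi x$ as a trigonometric polynomial plus a remainder of $L^2$ norm at most $\eta$. This splits $\xi$ into finitely many terms.

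The term $\xi^{(0)}$ from the remainder satisfies $\int\E|\xi^{(0)}|^2d\theta\le\eta^2\Delta$. Each other term is a translate of a bounded multiple of $n^{-1/2}\sum_{r<\ell}e(r\theta)$. This function is at most $(2\sqrt n|\theta|)^{-1}$ in modulus on $[-\frac12,\frac12]$, and
\[
\int_{-1/2}^{1/2}\min\big(K,(\sqrt n|\theta|)^{-1}\big)^2d\theta\le\frac{4K}{\sqrt n}=o(\Delta).
\]
Since $z\mapsto\min(|z|,K)$ is subadditive, Minkowski's inequality gives
\[
\limsup_n\int\rho_{n,\theta}([0,K])\,d\theta\le\limsup_n\Delta^{-1}\int\E\min(|\xi|,K)^2\,d\theta\le\eta^2 .
\]
So $\rho_{n,U}\to\delta_\infty$ in probability. The corresponding laws have second moment zero by \eqref{eq:four}, and Lemma \ref{lem:stat} finishes the proof.
\end{proof}

\section{Properties of the LSDs}\label{sec:prop}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
(i) All terms in Lemma \ref{lem:mom} are non-negative. Keeping only the pair partitions and using Jensen's inequality, we get
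\[
\beta_{2p}^{(A)}\ge\gamma_A(p)\int\kappa_2^p\,d\Lambda\ge\gamma_A(p)\big(\beta_2^{(A)}\big)^p .
\]
Since $\Gamma_A$ has unbounded support, $\gamma_A(p)^{1/p}\to\infty$. So $\LL_{A,\Lambda}$ has unbounded support whenever $\beta_2^{(A)}>0$.

\smallskip
\noindent(ii) By \eqref{eq:four},
\[
\frac{\beta_4^{(T)}}{\gamma_T(2)}=\frac{\beta_4^{(H)}}{\gamma_H(2)}+\frac14\int\kappa_4\,d\Lambda .
\]
If the two ratios are finite and equal, then $\Lambda$-almost every $\rho$ has no mass in $(0,\infty)$. Both laws then have the stated form, with $R^2=\rho(\{0\})$. Conversely, for laws of that form both ratios equal $\E R^4$.

\smallskip
\noindent(iii) The Rudin--Shapiro signs $(b_r)$ satisfy $|\sum_{r<k}b_r\,e(r\theta)|\le5\sqrt k$ for all $k$ and $\theta$; see \cite{Rud}. For large $n$, let $\ell=\lfloor cn/2\rfloor$ and mark sites independently with probability $1/\ell$. At each mark followed by $\ell-1$ unmarked sites, start a copy of $(b_0,\dots,b_{\ell-1})$, multiplied by an independent uniform sign. These copies are disjoint. Put zero at all other sites.

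A site is covered with probability $(1-1/\ell)^{\ell-1}\ge1/3$. After division by the square root of this probability, the array is bounded and admissible of range $2\ell-2$. At most $2n/\ell+2$ copies meet $[0,2n)$, so
\[
|a(\theta)|\le\sqrt3\,(2n/\ell+2)\cdot10\sqrt{\ell/n}=O(1).
\]
By \eqref{eq:embed}, the norms of $T_n$ and $H_n$ are bounded by a non-random constant. Their expected ESDs have mean zero and second moment one, and the assertion follows.
\end{proof}

We end with two consequences of the classification. The first contrasts with the theorem of Sen and Vir\'ag \cite{SV} that $\Gamma_T$ has a bounded density. The second shows that, beyond the threshold, the Toeplitz limit does not determine the Hankel limit.

\begin{corollary}
Let $m_n/\sqrt n\to\infty$.

\noindent{\rm(i)} There is a bounded admissible array of range $m_n$, with pairwise independent entries in each row, whose Toeplitz and Hankel LSDs have variance one and have atoms at $\pm1$.

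\noindent{\rm(ii)} There are two bounded admissible arrays of range $m_n$ with the same Toeplitz LSD and different Hankel LSDs.
\end{corollary}

\begin{proof}
(i) Apply Theorem \ref{thm:main}(ii) to the point mass at $\rho=\delta_1$. The variance is one by \eqref{eq:four}. In Definition \ref{def:laws}, let $X_{n,j}$ equal $\pm1$ with probability $1/(2n)$ each, and $0$ otherwise. With probability tending to $\frac14\exp(-2)$, exactly one of $X_{n,0},\dots,X_{n,2n-1}$ is non-zero and its index lies in $[n/2,3n/4]$. In that case both matrices have at least $n/4$ direct summands $\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By the portmanteau theorem, the limits have atoms at $\pm1$.

\smallskip
\noindent(ii) Let $R$ have law $\LL_{T,\rho}$ with $\rho=\delta_1$, and let $Z$ be independent of $R$ with law $\Gamma_T$. Let $\Lambda'$ be the law of the measure $R^2\delta_0$, and let $\Lambda''$ be the law of the measure $Z^2\delta_{|Z|}$. Both are profiles.

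By Definition \ref{def:laws}, $\LL_{A,s^2\delta_s}$ is the dilation of $\LL_{A,\delta_1}$ by $s$. Since $R$ and $Z$ are symmetric, $\LL_{T,\Lambda'}$ and $\LL_{T,\Lambda''}$ both equal the law of $RZ$. By \eqref{eq:four}, the fourth moments of $\LL_{H,\Lambda'}$ and $\LL_{H,\Lambda''}$ are $2\,\E R^4=28/3$ and $3\,\E Z^4=8$. Theorem \ref{thm:main}(ii) supplies the two arrays.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM} K. Adhikari, A. Bose and S. N. Maurya, \emph{Convergence of high dimensional Toeplitz and related matrices with correlated inputs}, arXiv:2310.03479.

\bibitem{BB} D. Banerjee and A. Bose, \emph{Patterned sparse random matrices: a moment approach}, Random Matrices Theory Appl. \textbf{6} (2017).

\bibitem{Berk} K. N. Berk, \emph{A central limit theorem for $m$-dependent random variables with unbounded $m$}, Ann. Probab. \textbf{1} (1973), 352--354.

\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

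\bibitem{BS} R. Biswas and A. Sen, \emph{Limiting eigenvalue distribution of heavy-tailed Toeplitz matrices}, arXiv:2304.12564.

\bibitem{BHS} A. Bose, R. S. Hazra and K. Saha, \emph{Limiting spectral distribution of circulant type matrices with dependent inputs}, Electron. J. Probab. \textbf{14} (2009), 2463--2491.

\bibitem{BSS} A. Bose, K. Saha and P. Sen, \emph{Some patterned matrices with independent entries}, arXiv:2203.05837.

\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006), 1--38.

\bibitem{GZ} A. Guionnet and O. Zeitouni, \emph{Concentration of the spectral measure for large matrices}, Electron. Commun. Probab. \textbf{5} (2000), 119--136.

\bibitem{HM} C. Hammond and S. J. Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005), 537--566.

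\bibitem{J88} S. Janson, \emph{Some pairwise independent sequences for which the central limit theorem fails}, Stochastics \textbf{23} (1988), 439--448.

\bibitem{J21} S. Janson, \emph{A central limit theorem for $m$-dependent variables}, arXiv:2108.12263.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{Lit} J. E. Littlewood, \emph{On the mean values of certain trigonometrical polynomials II}, Illinois J. Math. \textbf{6} (1962), 1--39.

\bibitem{Mau} S. N. Maurya, \emph{Limiting spectral distribution of Toeplitz and Hankel matrices with dependent entries}, arXiv:2306.15533.

\bibitem{Mec} M. W. Meckes, \emph{Concentration of norms and eigenvalues of random matrices}, J. Funct. Anal. \textbf{211} (2004), 508--524.

\bibitem{Rud} W. Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.

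\bibitem{SV} A. Sen and B. Vir\'ag, \emph{Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix}, Electron. Commun. Probab. \textbf{16} (2011), 706--711.

\end{thebibliography}

\end{document}
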